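# A SHORT PROOF OF THE CONVEX HULL THEOREM FOR OUTLIER DETECTION IN TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez's conic quadratic formulation for estimating a Wiener process from data with outliers rests on one theorem. It describes the closed convex hull of the epigraph of a particular rank-three quadratic with four continuous variables, two of which are controlled by indicators. The original proof uses nonlinear lifting. We give an elementary proof of the full theorem: after completing a square, we obtain each point of the hull from explicit convex combinations and one limit. No optimization problem is solved, no extended formulation is introduced, and no earlier convexification result is used.

**Key words.** Convex hull, indicator variables, outlier detection, conic quadratic optimization, perspective reformulation

**AMS subject classifications.** 90C11, 90C25

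## 1. Introduction.

Deciding which observations of a time series to discard, while estimating the signal from the others, is a mixed-integer quadratic problem with a weak natural relaxation. For a Wiener process, Gómez [5] strengthened the relaxation by splitting the objective into terms that involve two consecutive observations and convexifying each term exactly. He reports solution times that are shorter by two orders of magnitude or more.

The convexification, [5, Theorem 4.2], consists of bounds on the indicators and a single inequality. Its proof is much longer than its statement. It runs through five propositions, solves several parametric quadratic problems, and relies on a lifting theorem of Richard and Tawarmalani [9].

**Contributions and outline.** We prove the same theorem, under the same hypotheses, from two observations about the quadratic. The three differences that it penalizes have a sum that does not involve the signal, and none of them changes when a constant is added to all four variables. The first observation produces every coefficient in the hull inequality. The second shows that the complementarity constraints can be ignored once the indicators sum to at least one. A line segment then accounts for the remaining points.

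We recall the model and discuss earlier work in §2, and state the theorem in §3. The proof is in §4, and §5 has closing comments. Appendix A carries the argument over to vector-valued observations with positive definite weights.

**Notation.** Bold letters are vectors, and $\boldsymbol e=(1,1)$. We write $\operatorname{cl\,conv}(X)$ for the smallest closed convex set containing $X$. As in [5], the quotient $a^2/0$ equals $0$ for $a=0$ and $+\infty$ for $a\ne0$.

## 2. Background.

### 2.1. Model.

A Wiener process is observed at times $0<t_1<\dots<t_n$. Unless it is an outlier, the observation $y_i$ carries Gaussian noise with mean $\mu_i$ and variance $\sigma_i^2>0$. The formulation in [5] has an estimate $x_i$ of the process, an outlier indicator $z_i\in\{0,1\}$, and a correction $v_i$ subject to $v_i(1-z_i)=0$. Up to terms linear in $\boldsymbol z$, its objective is

$$\frac{x_1^2}{2t_1}+\sum_{i=1}^{n-1}\frac{(x_{i+1}-x_i)^2}{2(t_{i+1}-t_i)}+\sum_{i=1}^n\frac{(y_i+v_i-\mu_i-x_i)^2}{2\sigma_i^2}.$$

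Expand the last sum and share each square $(x_i-v_i)^2$ among the increments adjacent to time $t_i$. After scaling and relabeling, each increment gives a term

$$f(\boldsymbol x,\boldsymbol v)=\frac{a_1}{2}(v_1-x_1)^2+\frac12(x_1-x_2)^2+\frac{a_2}{2}(x_2-v_2)^2 \tag{2.1}$$

with $a_1,a_2>0$. The set to be convexified is

$$X=\left\{(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)\in\mathbb R^2\times\{0,1\}^2\times\mathbb R^2\times\mathbb R:\ f(\boldsymbol x,\boldsymbol v)\le s,\ \ v_i(1-z_i)=0,\ i=1,2\right\}.$$

### 2.2. Literature review on convexification with indicators.

The only proof we know of that treats $X$ itself is in [5, §6]. It minimizes $f$ minus an arbitrary linear function for each of the four binary values of $\boldsymbol z$, and convexifies the resulting set function. It then maximizes over the linear function in closed form, and invokes [9] to conclude that the resulting inequality describes the hull.

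Later work offers other routes. Wei, Atamtürk, Gómez and Küçükyavuz [12] give semidefinite extended formulations for convex quadratics with indicators, and Choi et al. [3] give conic quadratic ones based on decision diagrams. To reach an inequality in the original variables from either, one must still compute the matrices that define the formulation and eliminate the added variables. Gómez and Neto [6, Theorem 1] do this, starting from [12], for a regression set with one indicator. They note afterwards that their answer is a convex quadratic plus a perspective term [6, Remark 1]. Our proof starts from the analogous decomposition of $f$.

With that decomposition in hand, one could finish by quoting the rank-one hull of Atamtürk and Gómez [1], but this would only move the work elsewhere. That hull has been derived by comparing the optima of all linear objectives [1, 13], by specializing the semidefinite formulation [12, §3.2.1], and by projecting a disjunctive formulation [8]. The closest argument to ours is the constructive one of Shafiee and Kılınç-Karzan [11]. They add recession directions, introduce a new binary variable, and apply a hull theorem for mixed-binary conic sets. These works cover any number of indicators, and their machinery is not needed for $X$.

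We borrow three ideas, each of which is proved below in the form we need.

- Completing the square in the unrestricted variables is the classical Schur complement.
- Removing complementarity constraints along a recession direction is the strategy of [11]. The limit that accomplishes it is standard [10, Theorem 8.3], and appears for sets with indicators in [12, §3.2].
- Splitting a point into an "off" point and a rescaled "on" point is the construction behind the perspective reformulation [2, 4, 7].

Our contribution is to show that these three steps, carried out in the original variables, give a complete proof for $X$.

## 3. Convexification.

Let $\bar a=a_1a_2+a_1+a_2$ and $\kappa=a_1a_2/\bar a$. Define the linear map

$$\boldsymbol\nu(\boldsymbol x,\boldsymbol v)=\Big(x_1-v_1+\frac{a_2}{\bar a}(v_1-v_2),\ \ x_2-v_2-\frac{a_1}{\bar a}(v_1-v_2)\Big).$$

For a point $(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)$ we use the abbreviations

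$$\boldsymbol w=\boldsymbol\nu(\boldsymbol x,\boldsymbol v),\qquad \delta=v_1-v_2,\qquad \zeta=\min\{1,z_1+z_2\}.$$

**THEOREM 3.1** (Gómez [5, Theorem 4.2]). *For all $a_1,a_2>0$, the set $\operatorname{cl\,conv}(X)$ consists of the points $(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)\in\mathbb R^2\times[0,1]^2\times\mathbb R^2\times\mathbb R$ that satisfy*

$$\frac{a_1}{2}w_1^2+\frac{a_2}{2}w_2^2+\frac{(w_1-w_2)^2}{2}+\frac{a_1a_2\,(v_1-v_2)^2}{2\bar a\min\{1,z_1+z_2\}}\le s,$$

*or, in the notation above,*

$$f(\boldsymbol w,\boldsymbol 0)+\frac{\kappa\delta^2}{2\zeta}\le s. \tag{3.1}$$

*Example.* Take $a_1=a_2=1$, $\boldsymbol x=(2,1)$, $\boldsymbol z=(\frac14,\frac14)$ and $\boldsymbol v=(3,0)$. Then $\kappa=\frac13$, $\boldsymbol w=\boldsymbol 0$, $\delta=3$ and $\zeta=\frac12$. The constraint $f(\boldsymbol x,\boldsymbol v)\le s$ gives only $s\ge\frac32$, while (3.1) gives $s\ge3$.

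## 4. Proof of Theorem 3.1.

### 4.1. Main idea and proof outline.

It helps to view (2.1) as the energy of three springs in series, with stiffnesses $a_1$, $1$ and $a_2$, joining $v_1$ to $v_2$ through $x_1$ and $x_2$. The whole chain has stiffness $\kappa$, because

$$\frac1\kappa=\frac1{a_1}+1+\frac1{a_2}. \tag{4.1}$$

The vector $\boldsymbol w$ is the displacement of $\boldsymbol x$ from equilibrium. We proceed as follows.

1. We split $f$ into the energy of this displacement and the equilibrium energy $\kappa\delta^2/2$ (Proposition 4.1).
2. By translating the chain, we show that $f\le s$ suffices for membership in the hull when $\zeta=1$ or $\delta=0$ (Proposition 4.2).
3. We place each point satisfying (3.1) with $\zeta>0$ on a segment from $\zeta=0$ to $\zeta=1$ along which $\boldsymbol w$ is constant.

### 4.2. Formal proof.

**PROPOSITION 4.1.** *For all $\boldsymbol x,\boldsymbol v\in\mathbb R^2$, we have $f(\boldsymbol x,\boldsymbol v)=f(\boldsymbol w,\boldsymbol 0)+\kappa\delta^2/2$.*

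*Proof.* The three differences in (2.1) are

$$v_1-x_1=-w_1+\frac{\kappa\delta}{a_1},\qquad x_1-x_2=(w_1-w_2)+\kappa\delta,\qquad x_2-v_2=w_2+\frac{\kappa\delta}{a_2}.$$

The first and third equations restate the definition of $\boldsymbol w$. The second follows from (4.1), since the three differences sum to $\delta$. Squaring and adding with weights $a_1,1,a_2$ gives

$$2f(\boldsymbol x,\boldsymbol v)=2f(\boldsymbol w,\boldsymbol 0)+2\kappa\delta\underbrace{\big(-w_1+(w_1-w_2)+w_2\big)}_{=\,0}+\kappa^2\delta^2\underbrace{\Big(\frac1{a_1}+1+\frac1{a_2}\Big)}_{=\,1/\kappa}.\qquad ∎$$

**PROPOSITION 4.2.** *Let $f(\boldsymbol x,\boldsymbol v)\le s$ and $\boldsymbol z\in[0,1]^2$. If $z_1+z_2\ge1$ or $v_1=v_2$, then $(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)\in\operatorname{cl\,conv}(X)$.*

*Proof.* For fixed $(\boldsymbol x,\boldsymbol v,s)$, the admissible $\boldsymbol z$ form a triangle or a square with binary vertices. By convexity we may therefore assume that $\boldsymbol z$ is binary. Either at most one $z_i$ is zero or $v_1=v_2$, so there is an $h\in\mathbb R$ with $v_i=h$ whenever $z_i=0$. Since $f$ depends only on differences of its arguments, for $0<\varepsilon<1$ the point

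$$(1-\varepsilon)\,\big(\boldsymbol x-h\boldsymbol e,\ \boldsymbol z,\ \boldsymbol v-h\boldsymbol e,\ s\big)+\varepsilon\,\Big(\frac h\varepsilon\boldsymbol e,\ \boldsymbol e,\ \frac h\varepsilon\boldsymbol e,\ 0\Big)$$

is a convex combination of two points of $X$. It tends to $(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)$ as $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* Let $Y$ be the set described in the theorem.

We first show that $\operatorname{cl\,conv}(X)\subseteq Y$. Every point of $X$ has $\zeta=1$ or $\delta=0$, so $X\subseteq Y$ by Proposition 4.1. Moreover,

$$\frac{\delta^2}{\zeta}=\sup_{t\in\mathbb R}\ \big(2t\delta-t^2\zeta\big), \tag{4.2}$$

including when $\zeta=0$. As $\boldsymbol w$ and $\delta$ are linear and $\zeta$ is continuous and concave, the left side of (3.1) is a supremum of continuous convex functions. Hence $Y$ is closed and convex, and the inclusion follows.

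Conversely, let $\boldsymbol p=(\boldsymbol x,\boldsymbol z,\boldsymbol v,s)\in Y$ and put $q=f(\boldsymbol w,\boldsymbol 0)$. If $\zeta=0$, then (3.1) forces $\delta=0$ and $f(\boldsymbol x,\boldsymbol v)=q\le s$, so Proposition 4.2 applies to $\boldsymbol p$. If $\zeta>0$, then $\boldsymbol p=(1-\zeta)\boldsymbol p^0+\zeta\boldsymbol p^1$, where

$$\boldsymbol p^0=(\boldsymbol w,\boldsymbol 0,\boldsymbol 0,q)\in X,\qquad \boldsymbol p^1=(\boldsymbol x^1,\boldsymbol z^1,\boldsymbol v^1,s^1)=\Big(\boldsymbol w+\frac{\boldsymbol x-\boldsymbol w}{\zeta},\ \frac{\boldsymbol z}{\zeta},\ \frac{\boldsymbol v}{\zeta},\ q+\frac{s-q}{\zeta}\Big).$$

The linear map $\boldsymbol\nu$ takes the value $\boldsymbol w$ at both $(\boldsymbol w,\boldsymbol 0)$ and $(\boldsymbol x,\boldsymbol v)$, and hence at their affine combination $(\boldsymbol x^1,\boldsymbol v^1)$. Proposition 4.1 and (3.1) now give

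$$f(\boldsymbol x^1,\boldsymbol v^1)=q+\frac{\kappa\delta^2}{2\zeta^2}\le q+\frac{s-q}{\zeta}=s^1.$$

Since $0\le z_i\le\zeta\le z_1+z_2$, we also have $\boldsymbol z^1\in[0,1]^2$ and $z^1_1+z^1_2\ge1$. Thus $\boldsymbol p^1\in\operatorname{cl\,conv}(X)$ by Proposition 4.2, and so $\boldsymbol p\in\operatorname{cl\,conv}(X)$. ∎

*Example (continued).* Let $\boldsymbol p$ be the point of §3 with $s=3$. The proof writes it as the midpoint of $\boldsymbol p^0=\boldsymbol 0$ and $\boldsymbol p^1=\big((4,2),(\frac12,\frac12),(6,0),6\big)$.

This point also shows that finite convex combinations alone would not suffice. On $X$ we have $s\ge\delta^2/6\ge2\delta-6$, and the last inequality is tight only for $\delta=6$. Hence $s\ge2\delta-6(z_1+z_2)$ is valid on $X$. It can be tight there only if $(\boldsymbol z,\boldsymbol v)$ is $(\boldsymbol 0,\boldsymbol 0)$, $((1,0),(6,0))$ or $((0,1),(0,-6))$, and in each case $v_1=6z_1$. The inequality is tight at $\boldsymbol p$, where $v_1\ne6z_1$. Therefore $\boldsymbol p\notin\operatorname{conv}(X)$.

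## 5. Conclusions.

Gómez's hull description follows from one identity, one translation and one segment, and the proof explains each part of the formula. The map $\boldsymbol\nu$ measures the deviation of $\boldsymbol x$ from the minimizer of $f(\cdot,\boldsymbol v)$. The coefficient $a_1a_2/\bar a$ combines the three weights in series. The denominator $\min\{1,z_1+z_2\}$ is the weight placed on points at which some observation is discarded.

## Appendix A. Vector-valued observations.

The proof does not depend on the term $\kappa\delta^2/2$ having rank one. Suppose that $\boldsymbol x_i,\boldsymbol v_i\in\mathbb R^d$ for $i=1,2$, and that each observation is kept or discarded as a whole, so that $(1-z_i)\boldsymbol v_i=\boldsymbol 0$. Write $\|\boldsymbol u\|_A^2=\boldsymbol u'A\boldsymbol u$, and let $X_d$ be the analogue of $X$ for

$$f(\boldsymbol x,\boldsymbol v)=\tfrac12\|\boldsymbol v_1-\boldsymbol x_1\|_{A_1}^2+\tfrac12\|\boldsymbol x_1-\boldsymbol x_2\|_{A_0}^2+\tfrac12\|\boldsymbol x_2-\boldsymbol v_2\|_{A_2}^2.$$

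**PROPOSITION A.1.** *Let $A_0,A_1,A_2$ be symmetric positive definite $d\times d$ matrices. Put $C=(A_1^{-1}+A_0^{-1}+A_2^{-1})^{-1}$, $\boldsymbol\delta=\boldsymbol v_1-\boldsymbol v_2$, and*

$$\boldsymbol w_1=\boldsymbol x_1-\boldsymbol v_1+A_1^{-1}C\boldsymbol\delta,\qquad \boldsymbol w_2=\boldsymbol x_2-\boldsymbol v_2-A_2^{-1}C\boldsymbol\delta.$$

*Then $\operatorname{cl\,conv}(X_d)$ is described by $\boldsymbol z\in[0,1]^2$ and $f(\boldsymbol w,\boldsymbol 0)+\|\boldsymbol\delta\|_C^2/(2\zeta)\le s$.*

*Proof.* The three differences in $f$ are now

$$-\boldsymbol w_1+A_1^{-1}C\boldsymbol\delta,\qquad(\boldsymbol w_1-\boldsymbol w_2)+A_0^{-1}C\boldsymbol\delta,\qquad\boldsymbol w_2+A_2^{-1}C\boldsymbol\delta.$$

The cross terms cancel as in Proposition 4.1, leaving $f(\boldsymbol x,\boldsymbol v)=f(\boldsymbol w,\boldsymbol 0)+\frac12\|\boldsymbol\delta\|_C^2$. In Proposition 4.2, replace $h\boldsymbol e$ by $(\boldsymbol h,\boldsymbol h)$ with $\boldsymbol h\in\mathbb R^d$. Replace (4.2) by

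$$\frac{\|\boldsymbol\delta\|_C^2}{\zeta}=\sup_{\boldsymbol t\in\mathbb R^d}\big(2\boldsymbol t'C\boldsymbol\delta-\zeta\|\boldsymbol t\|_C^2\big).$$

The rest of the proof of Theorem 3.1 is unchanged, with $\|\boldsymbol\delta\|_C^2$ in place of $\kappa\delta^2$. ∎
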